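\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\diver}{\operatorname{div}}
\newcommand{\cof}{\operatorname{cof}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}

\title{H\"older Stability from Box Constraints in Planar Electrical
Impedance Tomography with Analytic Inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

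\begin{document}
\maketitle

\begin{abstract}
Electrical impedance tomography (EIT) is only logarithmically stable under
smoothness bounds, and pointwise bounds on the conductivity give no
stability in general. We show that in the plane the pointwise bounds alone
can give H\"older stability when the true conductivity attains them. Let the
true conductivity equal a known constant $k$ on finitely many separated
analytic Jordan domains and $1$ elsewhere. We prove that every measurable
conductivity with values between $1$ and $k$ is within
$C(\eps+e^{-M})^\theta$ of it in $L^1$, where $\eps$ is the misfit for the
first $M$ voltages of a fixed sequence. The voltages may be supported on any
boundary arc, and $C,\theta>0$ depend on the true inclusion. In the disc, we
also construct a dense set of inclusions, each of which is determined exactly
in this class by five suitably chosen voltages, with H\"older exponent $1/4$.
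For a generic smooth inclusion in a star-shaped family, no H\"older estimate
holds. The stability proofs use stream functions to pass to a
Monge--Amp\`ere equation. For these analytic and finitely determined
inclusions, we obtain error estimates for the neural stream function method
that need no inverse stability assumption.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In electrical impedance tomography (EIT), one applies voltages to the surface
of a body and infers its conductivity from the resulting currents. The
mathematical problem goes back to Calder\'on \cite{Calderon}. In the plane,
the complete data determine every conductivity that is bounded above and away
from zero \cite{AP}, but they do so very unstably. Under a priori smoothness
bounds the stability is logarithmic \cite{Alessandrini,BFR}, and this cannot
be improved \cite{Mandache}. The same holds for an inclusion of known constant
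conductivity \cite{AD,DR}. Under pointwise bounds alone the inverse map is
discontinuous, because a fine mixture can imitate a homogeneous material
\cite{AC,FP}.

The estimates of power type that we know of confine both the true and the
competing conductivity to a thin set. Lipschitz and H\"older estimates hold on
finite dimensional families, also with finitely many measurements
\cite{AS,AV,Carstea,Harrach}. Finotti and Santacesaria \cite{FS} obtain
Lipschitz estimates on compact nowhere dense sets that have high probability
under a suitable prior. Such results do not control the output of a
reconstruction method unless the method is forced to stay in the set.

Many methods impose nothing more than a box constraint $c_1\le\sigma\le c_2$.
A recent example is the neural stream function method of Li \cite{Li}, which
clips the conductivity network to this range and places no penalty on the
conductivity. Li proves that the training loss controls the error in the
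boundary currents. To reach the conductivity, he assumes that a small residual
for finitely many measurements forces a small distance to the set of exact
solutions, throughout the noncompact admissible class
\cite[Assumption~4.3]{Li}. This leads to two questions. Can a box constraint
by itself give quantitative stability? Can it reduce the solution set for
finitely many measurements to the true conductivity?

In this paper, we answer both questions positively, in the $L^1$ norm, for
bodies made of two materials whose conductivities are the two bounds. Let
$\sigma_D$ equal $k$ on $D$ and $1$ elsewhere, where $D$ is a finite union of
separated Jordan domains inside a simply connected Lipschitz domain $\Omega$.
If $\partial D$ is analytic, Theorem~\ref{thm:analytic} gives
\begin{equation}
\|\sigma-\sigma_D\|_{L^1(\Omega)}
\le C\|\Lambda_\sigma-\Lambda_{\sigma_D}\|^\theta
\label{eq:holder}
\end{equation}
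for every measurable $\sigma$ with values between $1$ and $k$. Here
$\Lambda_\sigma$ is the Dirichlet-to-Neumann map. Data on an arbitrary arc
suffice, and using only $M$ voltages adds an error that is exponentially small
in $M$. Theorem~\ref{thm:five} removes this last error for a dense set of
inclusions in the disc. Each of them is determined among all such $\sigma$ by
five voltages, two of which depend on $D$, and the exponent is $1/4$. In both
theorems $\sigma$ needs no regularity and need not take only two values. The
constants depend on $D$, so there is no conflict with \cite{DR,Mandache}. We
also show that analyticity cannot be replaced by smoothness in
\eqref{eq:holder}.

The model for these results is Markov's $L$-problem of moments. If $p$ is a
nonzero polynomial, the indicator of $\{p<0\}$ is determined by finitely many
moments among all functions with values in $[0,1]$, because the product of $p$
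with the difference has one sign; see \cite{Putinar}. This argument does not
transfer directly to EIT. Along the interface, the nonlinear effect of a
microstructure is as large as the linear one. We therefore use two potentials
as coordinates. Their stream functions then form the gradient of a convex
function $\Phi$ with $\det D^2\Phi=\sigma^2$, so the box constraint survives as
a pair of Monge--Amp\`ere inequalities. We show that each further measurement
determines a linear moment of $\Phi$, up to a quadratic error of lower order.
This restores the sign argument.

The convex function $\Phi$ appears in the work of Desbrun, Donaldson, and
Owhadi \cite{DDO} on homogenization and EIT. Our use of null Lagrangians is in
the spirit of the translation method, by which Kang, Kim, and Milton
\cite{KKM} bound the area of an inclusion from two measurements. Away from the
interface we use monotonicity \cite{KSS}, localized potentials
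\cite{Gebauer,HU}, and Runge approximation with polynomial cost, as in
\cite{RS}. The new steps are the estimate across the interface in
Theorem~\ref{thm:local} and the construction of the weights $p$ that it needs.

Section~\ref{sec:problem} sets up the problem and derives the Monge--Amp\`ere
equation. Section~\ref{sec:local} proves the local estimate, and
Section~\ref{sec:global} deduces the two main theorems. We apply them to the
neural method in Section~\ref{sec:neural} and list open questions in
Section~\ref{sec:conclusion}. The appendix solves the free boundary problem
behind Theorem~\ref{thm:five}.

\section{The inverse problem and stream formulation}
\label{sec:problem}

In this section, we fix the admissible class and the measurements. We then
collect some facts about piecewise constant conductivities and write the
stream relation in harmonic coordinates.

\subsection{Conductivities and measurements}

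Let $\Omega\subset\R^2$ be a bounded, simply connected Lipschitz domain, and
write $z=x_1+ix_2$. Fix $k\in(0,\infty)$ with $k\ne1$, and set
\[
c_1=\min\{1,k\},\qquad c_2=\max\{1,k\},\qquad
\A=\{\sigma\in L^\infty(\Omega):c_1\le\sigma\le c_2\}.
\]
A $\sigma$-solution is a real weak solution of $\diver(\sigma\nabla u)=0$.
If $u_\sigma(f)$ is the $\sigma$-solution in $\Omega$ with trace $f$, then
$\Lambda_\sigma:H^{1/2}(\partial\Omega)\to H^{-1/2}(\partial\Omega)$ is given by
\[
\langle\Lambda_\sigma f,f'\rangle
=\int_\Omega\sigma\nabla u_\sigma(f)\cdot\nabla u_\sigma(f')\,dx.
\]
Fix $\gamma\in(0,1)$. An \emph{inclusion} is a nonempty finite union $D$ of
Jordan domains of class $C^{2,\gamma}$ whose closures are disjoint and lie in
$\Omega$. Its outer normal is $n$. The true conductivity is
\[
\sigma_D=1+(k-1)\mathbf 1_D .
\]

We consider two sequences of voltages. Neither depends on $D$.
\begin{itemize}
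\item[(F)] \emph{Full boundary.} The voltages $f_{2j-1}$ and $f_{2j}$ are the
traces of $\re z^j$ and $\im z^j$.
\item[(P)] \emph{Partial boundary.} Let $\Gamma\subset\partial\Omega$ be an
open arc with distinct endpoints. Let $F_\Gamma$ map $\Omega$ conformally onto
the upper half of the unit disc, with $\Gamma$ going to the semicircle. The
voltage $f_j$ is the trace of $\im F_\Gamma^j$, which vanishes outside
$\Gamma$.
\end{itemize}
In both cases we normalize the voltages in $H^{1/2}(\partial\Omega)$ and define
the misfit
\[
\eps_M(\sigma)=\max_{1\le i,j\le M}
\bigl|\langle(\Lambda_\sigma-\Lambda_{\sigma_D})f_i,f_j\rangle\bigr|.
\]

\subsection{Solutions for the true conductivity}

A function is \emph{piecewise} $C^{m,\gamma}$ if it has this regularity up to
$\partial D$ from each side. We use the Schauder estimates for transmission
problems \cite{LU} in the following form. Suppose that $m\ge2$,
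$\partial D\in C^{m,\gamma}$, and $\diver(\sigma_D\nabla v)=\diver F+g$, with
$F$ piecewise $C^{m-1,\gamma}$ and $g$ piecewise $C^{m-2,\gamma}$. Then $v$ is
locally piecewise $C^{m,\gamma}$, with the corresponding bound.

If $\partial D$ is analytic, let $x\mapsto x^*$ be the anticonformal reflection
in it. For a $\sigma_D$-solution $u$ and $x$ outside $D$, the functions
\begin{equation}
u(x)-u(x^*)\qquad\text{and}\qquad u(x)+k\,u(x^*)
\label{eq:decouple}
\end{equation}
are harmonic near $\partial D$ and have zero Dirichlet and Neumann data,
respectively. Hence $u|_D$ has a harmonic extension $v$ across $\partial D$,
and
\begin{equation}
u(x)=\tfrac{1+k}2\,v(x)+\tfrac{1-k}2\,v(x^*)
\qquad\text{for $x\notin D$ near $\partial D$}.
\label{eq:reflection}
\end{equation}
Conversely, this formula turns each function $v$ that is harmonic near
$\overline D$ into a $\sigma_D$-solution near $\overline D$.

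Let $O$ be open with $\overline D\subset O\subset\Omega$. For a harmonic
function $H\in H^1(O)$, define
\begin{equation}
u[H]=H+s,\qquad s\in H_0^1(\Omega),\qquad
\diver(\sigma_D\nabla s)=(1-k)\diver(\mathbf 1_D\nabla H).
\label{eq:incident}
\end{equation}
Then $u[H]$ is a $\sigma_D$-solution in $O$, and
$\|s\|_{H^1(\Omega)}\le C\|\nabla H\|_{L^2(D)}$. For a harmonic polynomial $H$,
it is the solution in $\Omega$ with boundary voltage $H$. Every
$\sigma_D$-solution $v\in H^1(O)$ equals $u[H]$ for some $H$ with
$\|H\|_{H^1(O)}\le C\|v\|_{H^1(O)}$. Indeed, take $H=v-s$, where
$s\in H^1_0(\Omega)$ solves $\Delta s=(1-k)\diver(\mathbf 1_D\nabla v)$.

We need two classical results on polynomials \cite{Ransford,Walsh}. Let
$|\cdot|_*$ denote the supremum norm on a fixed large disc containing
$\overline\Omega$. Let $K$ be a finite union of disjoint closed Jordan domains,
and let $O$ be a bounded open neighborhood of $K$. By Hilbert's lemniscate
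theorem, there is a complex polynomial $g$ with
\begin{equation}
|g|<1\ \text{on }K,\qquad |g|>1\ \text{outside }O.
\label{eq:hilbert}
\end{equation}
By the Bernstein--Walsh theorem, each harmonic $H$ with $\|H\|_{H^1(O)}\le1$
has harmonic polynomial approximations $H_d$ of degree at most $d$ with
\begin{equation}
\|H-H_d\|_{C^1(K)}\le Ce^{-cd},\qquad |H_d|_*\le C^d,\qquad d\ge1,
\label{eq:walsh}
\end{equation}
where $C,c>0$ do not depend on $H$ or $d$.

\subsection{Stream functions in harmonic coordinates}

Let $G$ be a Jordan domain. A pair $w=(w_1,w_2)$ of $\sigma$-solutions is a
system of \emph{harmonic coordinates} on $G$ if it is bi-Lipschitz and
$\det Dw>0$ almost everywhere. As in \cite{Li}, the stream functions $\psi_a$
are defined up to constants by
\[
\nabla^\perp\psi_a=\sigma\nabla w_a,\qquad
\nabla^\perp=(\partial_{x_2},-\partial_{x_1})^T .
\]
We write $\cof$ for the cofactor matrix, which is a linear operation on
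$2\times2$ matrices. The following representation is known \cite{DDO}.

\begin{proposition}
\label{prop:MA}
Let $w$ be harmonic coordinates for $\sigma$ on $G$. There is a function
$\Phi\in C^{1,1}_{\rm loc}(w(G))$ with $(\nabla\Phi)\circ w=(-\psi_2,\psi_1)$,
and
\[
D^2\Phi>0,\qquad \det D^2\Phi=\sigma^2\circ w^{-1},\qquad
A:=\cof D^2\Phi=\frac{\sigma\,Dw\,Dw^T}{\det Dw}\circ w^{-1}.
\]
Moreover, $\diver(\sigma\nabla v)=g$ if and only if $V=v\circ w^{-1}$
satisfies $\diver(A\nabla V)=(g/\det Dw)\circ w^{-1}$.
\end{proposition}

\begin{proof}
The stream relation says that $D(-\psi_2,\psi_1)=\sigma\cof Dw$. The derivative
of $(-\psi_2,\psi_1)\circ w^{-1}$ is therefore
$\sigma(\det Dw)(Dw\,Dw^T)^{-1}$, evaluated at $w^{-1}$. This matrix is
symmetric and positive, and its determinant is $\sigma^2$. Since $w(G)$ is
simply connected, it is a Hessian. The last assertion is the change of
variables $y=w(x)$ in the weak formulation.
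\end{proof}

Cofactors of Hessians are divergence free. For $a,b\in C^{1,1}$ we thus have
\begin{equation}
\diver(\cof D^2a\,\nabla b)=\cof D^2a:D^2b=\diver(\cof D^2b\,\nabla a).
\label{eq:cofactor}
\end{equation}

Now let $w^0$ be harmonic coordinates for $\sigma_D$ on $G\supset\overline D$,
with associated $\Phi_0$ and $A_0$. Suppose that $\diver(\sigma_D\nabla v)$ is
piecewise $C^\gamma$, and write
\begin{equation}
\nabla v=\alpha_1\nabla w^0_1+\alpha_2\nabla w^0_2 .
\label{eq:alpha}
\end{equation}
Then $\alpha$ is piecewise $C^{1,\gamma}$. It is continuous across
$\partial D$, because the tangential derivatives and the normal currents of
$v,w_1^0,w_2^0$ are continuous. Since $\alpha=(\nabla V)\circ w^0$ for
$V=v\circ(w^0)^{-1}$, we obtain $V\in C^{1,1}_{\rm loc}$.

For a $\sigma_D$-solution $v$, define
\begin{equation}
\kappa(v)=-2\det D\alpha=-2\,\bigl((\det D^2V)\circ w^0\bigr)\det Dw^0 .
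\label{eq:kappa}
\end{equation}
We have $A_0:D^2V=0$ and $A_0>0$. Hence $\kappa(v)\ge0$, with equality only
where $D^2V=0$.

\section{A local stability estimate}
\label{sec:local}

In this section, we introduce the weights that replace the polynomial in the
moment problem. We prove that such a weight gives H\"older stability in an
$L^1$ neighborhood of $\sigma_D$.

\begin{definition}
\label{def:certificate}
Let $G$ be a Jordan domain containing $\overline D$. A \emph{certificate} for
$D$ on $G$ consists of harmonic coordinates $w^0$ for $\sigma_D$, two
$\sigma_D$-solutions $u_1^0,u_2^0\in H^1(G)$, and a function $p\in H^1(G)$ such
that
\begin{gather}
\diver(\sigma_D\nabla p)=\kappa(u^0_1)+\kappa(u^0_2)\quad\text{in }G,
\label{eq:certificate}\\
p<0\ \text{in }D,\qquad p>0\ \text{in }G\setminus\overline D,\qquad
\sigma_D\partial_np>0\ \text{on }\partial D.
\label{eq:signs}
\end{gather}
\end{definition}

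\begin{theorem}
\label{thm:local}
Fix a certificate for $D$ on $G$ and a compact set $K$ with
$\overline D\subset K\subset G$. There are $\eta,C>0$ with the following
property. Let $\sigma$ be measurable, with $c_1\le\sigma\le c_2$ in $G$ and
$\sigma=1$ in $G\setminus K$. Let $w_1,w_2,u_1,u_2\in H^1(G)$ be
$\sigma$-solutions, and set
\[
\eps=\sum_{j=1}^2\Bigl(\|w_j-w_j^0\|_{H^1(G\setminus K)}
+\|u_j-u_j^0\|_{H^1(G\setminus K)}\Bigr).
\]
If $\|\sigma-\sigma_D\|_{L^1(G)}+\eps\le\eta$, then
$\|\sigma-\sigma_D\|_{L^1(G)}\le C\eps^{1/4}$.
\end{theorem}

\begin{proof}
We may assume that $\sigma$ is smooth, as long as no constant depends on its
derivatives. Indeed, mollify $\sigma$, enlarge $K$ slightly, and solve the
Dirichlet problems with the same boundary values. The new solutions converge to
the old ones in $H^1(G)$. The argument has five parts.

(1) \emph{Change of coordinates.}
Choose smooth Jordan domains with $K\subset G_0\Subset G_1\Subset G$. The
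differences $w-w^0$ and $u_j-u_j^0$ are harmonic outside $K$. They are
therefore $O(\eps)$ in $C^3$ on a neighborhood of
$\overline{G_1}\setminus G_0$.

The map $w^0$ takes $\partial G_1$ to a positively oriented Jordan curve. By
the theorem of turning tangents, the loop $Dw^0|_{\partial G_1}$ is
contractible among matrices with positive determinant. For small $\eps$ the
same holds for $Dw$. Thus $\nabla(e\cdot w)$ has winding number zero along
$\partial G_1$ for each unit vector $e$. The critical points of a nonconstant
planar solution are isolated and have negative index \cite{AM}, so $e\cdot w$
has none in $G_1$. It follows that $\det Dw>0$ on $\overline{G_1}$. Since $w$
is injective on $\partial G_1$, it is a diffeomorphism of $\overline{G_1}$ onto
its image.

Set $Y=w^0(G_0)$ and $\Sigma=w^0(\partial D)$. For small $\eps$ we have
$\overline Y\subset w(G_1)$. Let $\Phi$ and $A$ be given by
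Proposition~\ref{prop:MA}, and define on $Y$
\[
\phi=\Phi-\Phi_0,\qquad U_j=u_j\circ w^{-1},\qquad
V_j=u_j^0\circ(w^0)^{-1},\qquad P=p\circ(w^0)^{-1}.
\]
Near $\partial G_0$ the gradients of the two sets of stream functions differ by
$O(\eps)$. With a suitable choice of the additive constants in $\psi_a$ and
$\Phi$, it follows that
\begin{equation}
\phi,\ V_j-U_j=O(\eps)\quad
\text{in $C^2$ on a fixed neighborhood of $\partial Y$}.
\label{eq:collar}
\end{equation}
Below, integrals are over $Y$ unless indicated, and $\simeq$ means equality up
to $O(\eps)$. Every boundary term that we drop is $O(\eps)$ by
\eqref{eq:collar}.

Define
\[
\rho=\det D^2\Phi-\det D^2\Phi_0,\qquad W=\int\dist(y,\Sigma)\,|\rho|\,dy.
\]
Then $|\rho|\le c_2^2$, and
\begin{equation}
\rho=\diver(A_0\nabla\phi)+\det D^2\phi
=\tfrac12\diver\bigl((A+A_0)\nabla\phi\bigr).
\label{eq:rho}
\end{equation}
The determinant of $D^2\Phi$ lies between $1$ and $k^2$. That of $D^2\Phi_0$
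equals $k^2$ in $w^0(D)$ and $1$ elsewhere. By \eqref{eq:signs}, we have
$(k-1)P\rho\ge0$ and $|P|\ge c\dist(\cdot,\Sigma)$. Hence
\begin{equation}
W\le C\Bigl|\int P\rho\Bigr|.
\label{eq:sign-argument}
\end{equation}

(2) \emph{Each measurement determines a moment of $\phi$.}
Fix $j$ and write $U=U_j$, $V=V_j$, and $Z=V-U$. Since $\diver(A\nabla U)=0$
and $\diver(A_0\nabla V)=0$, identity \eqref{eq:cofactor} gives
\begin{equation}
\diver(A\nabla Z)=\diver(\cof D^2\phi\,\nabla V)
=\diver(\cof D^2V\,\nabla\phi).
\label{eq:Z}
\end{equation}
Let $E=\int A\nabla Z\cdot\nabla Z$. The equation for $U$ gives
$\int A\nabla Z\cdot\nabla U\simeq0$. Testing \eqref{eq:Z} with $V$, we obtain
\begin{equation}
E\simeq\int A\nabla Z\cdot\nabla V
\simeq\int\cof D^2V\,\nabla\phi\cdot\nabla V
\simeq-2\int\phi\det D^2V .
\label{eq:E-moment}
\end{equation}
Next we test \eqref{eq:Z} with $Z$. The matrix $A$ is not uniformly elliptic,
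but $A^{-1}=D^2\Phi/\det D^2\Phi$ has norm at most $c_1^{-2}\Delta\Phi$. Since
$D^2V$ is bounded,
\[
E\le C\int|\nabla\phi||\nabla Z|+C\eps
\le CE^{1/2}\Bigl(\int|\nabla\phi|^2\Delta\Phi\Bigr)^{1/2}+C\eps .
\]
The weight $\Delta\Phi=\Delta\Phi_0+\Delta\phi$ is removed by convexity. Indeed,
$-D^2\phi\le D^2\Phi_0$, so
\[
\int|\nabla\phi|^2\Delta\phi\simeq-2\int D^2\phi\,\nabla\phi\cdot\nabla\phi
\le2\int D^2\Phi_0\,\nabla\phi\cdot\nabla\phi\le C\int|\nabla\phi|^2 .
\]
Thus $E\le C(\|\phi\|_{H^1}^2+\eps)$, and \eqref{eq:E-moment} yields
\begin{equation}
\Bigl|\int\phi\det D^2V_j\Bigr|\le C\bigl(\|\phi\|_{H^1}^2+\eps\bigr).
\label{eq:moment}
\end{equation}

(3) \emph{Two estimates relating $W$ and $\phi$.}
Let $g\in C^{1,1}(\overline Y)$ be fixed and smooth near $\partial Y$. Three
integrations by parts and \eqref{eq:cofactor} give
\[
2\int g\det D^2\phi\simeq-\int\cof D^2\phi\,\nabla g\cdot\nabla\phi
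\simeq\int\phi\,\cof D^2\phi:D^2g
\simeq-\int\cof D^2g\,\nabla\phi\cdot\nabla\phi .
\]
By \eqref{eq:rho}, it follows that
\begin{equation}
\int g\rho\simeq-\int A_0\nabla g\cdot\nabla\phi
-\frac12\int\cof D^2g\,\nabla\phi\cdot\nabla\phi ,
\label{eq:weak-MA}
\end{equation}
with equality if $g$ has compact support. By \eqref{eq:kappa} and
\eqref{eq:certificate}, we have $\diver(A_0\nabla P)=-2\sum_j\det D^2V_j$. We
take $g=P$ and use \eqref{eq:sign-argument} and \eqref{eq:moment} to get
\begin{equation}
W\le C\bigl(\|\phi\|_{H^1}^2+\eps\bigr).
\label{eq:W-by-phi}
\end{equation}

For the opposite direction, we claim that
\begin{equation}
\int|g\rho|\le CW^{1/2}\|g\|_{L^2}^{1/2}\|g\|_{H^1}^{1/2}
\qquad\text{for all }g\in H^1(Y).
\label{eq:trace}
\end{equation}
Use coordinates $(s,t)$ on a tubular neighborhood of $\Sigma$, where $t$ is the
signed distance. Since $\rho$ is bounded, on each normal segment we have
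\[
\Bigl(\int|\rho|\,dt\Bigr)^2\le C\int|t||\rho|\,dt,\qquad
\sup_t g^2\le C\int\bigl(g^2+|g||\nabla g|\bigr)\,dt .
\]
The Cauchy--Schwarz inequality in $s$ gives the claim on this neighborhood. On
its complement, the integral of $\rho^2$ is at most $CW$. This proves
\eqref{eq:trace}. Now test the second form of \eqref{eq:rho} with $\phi$. Since
$A+A_0\ge cI$, the Poincar\'e inequality and \eqref{eq:trace} give
\begin{equation}
\|\phi\|_{H^1}^2\le CW^{1/2}\|\phi\|_{L^2}^{1/2}\|\phi\|_{H^1}^{1/2}+C\eps .
\label{eq:phi-by-W}
\end{equation}

(4) \emph{We have $W\le C\eps$ if $\eta$ is small.}
Otherwise there is a sequence, indexed by $\ell$, with
$\|\sigma_\ell-\sigma_D\|_{L^1}+\eps_\ell\to0$ and $W_\ell>\ell\eps_\ell$. The
energy estimate gives $w^\ell\to w^0$ in $H^1(G_1)$. The Jacobians
$\det Dw^\ell$ are therefore uniformly integrable, and the maps
$\Xi_\ell=(w^0)^{-1}\circ w^\ell$ tend to the identity in measure. Hence
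\[
\int|\rho_\ell|=\int_{(w^\ell)^{-1}(Y)}
\bigl|\sigma_\ell^2-\sigma_D^2\circ\Xi_\ell\bigr|\det Dw^\ell\,dx\to0,
\]
and so $W_\ell\to0$.

By \eqref{eq:phi-by-W}, the functions $\phi_\ell/W_\ell^{1/2}$ are bounded in
$H^1(Y)$. A subsequence converges weakly in $H^1$ and strongly in $L^2$ to some
$\phi_\infty$. By \eqref{eq:collar}, $\phi_\infty$ vanishes near $\partial Y$.
For $g\in C_c^\infty(Y\setminus\Sigma)$, identity \eqref{eq:weak-MA} gives
$\int A_0\nabla g\cdot\nabla\phi_\ell=O(W_\ell)$. It follows that
$\phi_\infty\circ w^0\in H^1(G_0)$ is harmonic off $\partial D$. It vanishes on
the connected set $G_0\setminus\overline D$ by unique continuation. It then has
zero trace on $\partial D$ and vanishes in $D$ too. Thus
$\|\phi_\ell\|_{L^2}^2=o(W_\ell)$. Now \eqref{eq:phi-by-W} gives
$\|\phi_\ell\|_{H^1}^2=o(W_\ell)$, which contradicts \eqref{eq:W-by-phi}.

(5) \emph{Return to the original coordinates.}
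Part (4) and \eqref{eq:trace} with $g=1$ give $\|\rho\|_{L^1}\le C\eps^{1/2}$.
Let $X=w^{-1}(Y)$, which contains a fixed neighborhood of $K$. On $X$ set
$\Xi=(w^0)^{-1}\circ w$ and $T=D\Xi$. Near $\partial X$, the map $\Xi-\id$ is
$O(\eps)$ in $C^1$. At the point $y=w(x)$, write $a=\sigma(x)$ and
$a_0=\sigma_D(\Xi(x))$. Proposition~\ref{prop:MA} gives
$A:D^2\Phi_0=aa_0|T|^2/\det T$, where $|T|$ is the Frobenius norm. Since
$\det D^2\phi=a^2+a_0^2-A:D^2\Phi_0$, we have
\[
aa_0\,\frac{|T|^2-2\det T}{\det T}=(a-a_0)^2-\det D^2\phi .
\]
The left side is nonnegative. Also $(a-a_0)^2\le|\rho|$,
$\int\det D^2\phi\simeq0$, and $dy$ is comparable to $\det T\,dx$. Therefore
\[
\int_X\bigl(|T|^2-2\det T\bigr)\,dx\le C\eps^{1/2}.
\]
We have $|T-I|^2=|T|^2-2\det T+2\det(T-I)$, and the integral of the last term
over $X$ is a boundary term of size $O(\eps)$. With the Poincar\'e inequality,
this gives
\begin{equation}
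\|\Xi-\id\|_{H^1(X)}\le C\eps^{1/4}.
\label{eq:gauge}
\end{equation}

In particular, the set $\{\det T<1/2\}$ has measure at most $C\eps^{1/2}$. On
its complement we change variables, and we find
\[
\|\sigma-\sigma_D\circ\Xi\|_{L^1(X)}\le C\|\rho\|_{L^1}+C\eps^{1/2}
\le C\eps^{1/2}.
\]
Finally, $\sigma_D(\Xi(x))\ne\sigma_D(x)$ implies
$\dist(x,\partial D)\le|\Xi(x)-x|$. In a tubular neighborhood of $\partial D$,
such points have measure at most $C\int_{\partial D}\sup_t|\Xi-\id|\,ds$.
Outside it they have measure at most $C\|\Xi-\id\|_{L^1(X)}$. Both quantities
are $O(\eps^{1/4})$ by \eqref{eq:gauge}. Since $\sigma=\sigma_D$ outside $X$,
the theorem follows.
\end{proof}

\section{Global stability analysis}
\label{sec:global}

In this section, we show that a small misfit places $\sigma$ in the
neighborhood required by Theorem~\ref{thm:local}. We then use two kinds of
certificates. An analytic inclusion has one on a thin neighborhood of each
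component, and a dense set of inclusions has one on the whole disc. For
$\sigma\in\A$ and harmonic polynomials $H,H'$, we write
\[
q=\sigma-\sigma_D,\qquad
B_\sigma(H,H')=\langle(\Lambda_\sigma-\Lambda_{\sigma_D})H,H'\rangle .
\]

\subsection{Localization of the error}

\begin{lemma}
\label{lem:localization}
Let $D$ be an inclusion.
\begin{enumerate}
\item[(1)] For each open $O$ with $\overline D\subset O\subset\Omega$, there
are harmonic polynomials $H_d$ of degree at most $Cd$, with $|H_d|_*\le C^d$,
such that
\[
\|q\|_{L^1(\Omega\setminus O)}\le C\bigl(|B_\sigma(H_d,H_d)|+e^{-cd}\bigr)
\qquad\text{for all }\sigma\in\A,\ d\ge1 .
\]
\item[(2)] For each $\eta>0$, there are a harmonic polynomial $H$ and $t>0$
such that $|B_\sigma(H,H)|+|B_\sigma(x_2,x_2)|\le t$ implies
$\|q\|_{L^1(\Omega)}\le\eta$ for $\sigma\in\A$.
\end{enumerate}
If $\Omega$ lies in the upper half plane, the polynomials can be taken odd in
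$x_2$.
\end{lemma}

\begin{proof}
For $v=u[H]$, the Dirichlet principle and its dual give the monotonicity
inequalities \cite{KSS}
\[
\int_\Omega\frac{\sigma_D}{\sigma}\,q|\nabla v|^2\le B_\sigma(H,H)
\le\int_\Omega q|\nabla v|^2 .
\]
The function $q$ has one sign in $D$ and the opposite sign outside. Thus, for
both $S=D$ and $S=\Omega\setminus D$,
\begin{equation}
\int_S|q||\nabla v|^2\le C\Bigl(|B_\sigma(H,H)|
+\int_{\Omega\setminus S}|q||\nabla v|^2\Bigr).
\label{eq:monotonicity}
\end{equation}

(1) Take $g$ from \eqref{eq:hilbert} with $K=\overline D$, and set
$H_d=\im\int_0^zg^d$. Then $|\nabla H_d|=|g|^d$ is at least $1$ outside $O$ and
at most $e^{-cd}$ on $D$. By \eqref{eq:incident},
$\|u[H_d]-H_d\|_{H^1}\le Ce^{-cd}$. The estimate now follows from
\eqref{eq:monotonicity} with $S=\Omega\setminus D$. To make $H_d$ odd, apply
\eqref{eq:hilbert} to the unions of $\overline D$ and $O$ with their mirror
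images, and replace $g$ by $g(z)\overline{g(\bar z)}$.

(2) In (1), choose $O\setminus D$ of small area, then $d$ large, and then $t$
small. This makes $\|q\|_{L^1(\Omega\setminus D)}$ as small as we wish. Let
$v=u[x_2]$. Since $q$ is bounded and $|\nabla v|^2$ is integrable,
\eqref{eq:monotonicity} with $S=D$ makes $\int_D|q||\nabla v|^2$ arbitrarily
small. By unique continuation, $v$ is not constant on any component of $D$.
Hence $\nabla v\ne0$ almost everywhere in $D$, and $\|q\|_{L^1(D)}$ is small as
well.
\end{proof}

\subsection{H\"older stability at analytic inclusions}

\begin{lemma}
\label{lem:analytic-certificate}
Let $D$ be a Jordan domain with analytic boundary, and let $F$ map it
conformally onto the unit disc. Extend $F$ conformally across $\partial D$. If
$r>1$ is close to $1$, then $D$ has a certificate on $G=\{|F|<r\}$.
\end{lemma}

\begin{proof}
Under the change of variable $\zeta=F(z)$, both sides of
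\eqref{eq:certificate} are multiplied by $|F'|^2$. We may thus assume that $D$
is the unit disc. Set $\mu=(k-1)/(k+1)$ and
\[
v_j(\zeta)=
\begin{cases}
(1-\mu)\zeta^j,&|\zeta|\le1,\\
\zeta^j-\mu\,\bar\zeta^{-j},&|\zeta|\ge1 .
\end{cases}
\]
These are complex $\sigma_D$-solutions, since $k(1-\mu)=1+\mu$. Take
$w_1^0+iw^0_2=v_1$ and $u^0_1+iu^0_2=v_2$. The map $v_1$ is a bi-Lipschitz
radial stretching because $|\mu|<1$. A rotation of $\zeta$ acts on each of the
two pairs by a rotation. Hence $\kappa=\kappa(u_1^0)+\kappa(u_2^0)$ is radial.
It is nonnegative, and it is positive in $D$. The function
\[
p(\zeta)=\int_1^{|\zeta|}\frac1{s\,\sigma_D(s)}\int_0^s t\,\kappa(t)\,dt\,ds
\]
satisfies \eqref{eq:certificate} and \eqref{eq:signs}.
\end{proof}

\begin{theorem}
\label{thm:analytic}
Let $D$ be an inclusion with analytic boundary, and use either of the voltage
sequences \textup{(F)} and \textup{(P)}. There are $C,\theta>0$, depending only
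on $\Omega$, $D$, $k$, and the voltage sequence, such that
\begin{equation}
\|\sigma-\sigma_D\|_{L^1(\Omega)}\le C\bigl(\eps_M(\sigma)+e^{-M}\bigr)^\theta
\qquad\text{for all }\sigma\in\A,\ M\ge1 .
\label{eq:main}
\end{equation}
In particular, \eqref{eq:holder} holds for all $\sigma\in\A$, with the operator
norm from $H^{1/2}$ to $H^{-1/2}$.
\end{theorem}

\begin{proof}
Set $\tau=\eps_M(\sigma)+e^{-M}$. Since $q$ is bounded, we may assume that
$\tau$ is small. The exponent $\theta>0$ may decrease from line to line.

(1) \emph{Reduction to polynomials.}
In case (P), we transfer the problem to the half disc by $F_\Gamma$. This
preserves the pairings in $\eps_M$. Lipschitz Jordan domains are quasidiscs, so
$F_\Gamma^{-1}$ has a quasiconformal extension, and its derivative lies in
$L^r$ for some $r>2$ \cite{AIM}. By H\"older's inequality, it is enough to
prove \eqref{eq:main} on the half disc. There the voltages are multiples of
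$\im z^j$. In this case all harmonic polynomials below are odd in $x_2$. To
arrange this in \eqref{eq:walsh}, we approximate the odd extension of $H$ and
take the odd part.

In both cases, the normalizing factors of the voltages grow at most
exponentially. For harmonic polynomials of degree at most $d$, where
$1\le d\le M/2$, we therefore have
\begin{equation}
|B_\sigma(H,H')|\le C^d\tau\,|H|_*|H'|_* .
\label{eq:polynomial-data}
\end{equation}
We will twice meet a bound of the form $C^d\tau^\theta+Ce^{-cd}$. We then take
$d=\lfloor c'\log(1/\tau)\rfloor$ with a small $c'>0$, which makes the bound a
positive power of $\tau$. Since $d\le c'M$, the degrees stay below $M/2$.

(2) \emph{Removal of the distant error.}
Let $F$ be the map of Lemma~\ref{lem:analytic-certificate} near each component
of $D$. For $1<r_1<r_2<r_3$ close to $1$, set
\[
K=\{|F|\le r_1\},\qquad O=\{|F|<r_2\},\qquad G=\{|F|<r_3\}\Subset\Omega .
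\]
Let $\sigma'$ equal $\sigma$ on $K$ and $1$ elsewhere, and set
$q'=\sigma'-\sigma_D$. Lemma~\ref{lem:localization}(1) and
\eqref{eq:polynomial-data} give
\begin{equation}
\|\sigma-\sigma'\|_{L^1(\Omega)}\le C\tau^\theta .
\label{eq:far}
\end{equation}
We have
\[
B_\sigma(H,H')-B_{\sigma'}(H,H')
=\int_\Omega(\sigma-\sigma')\nabla u_\sigma(H)\cdot\nabla u_{\sigma'}(H').
\]
Meyers' estimate on Lipschitz domains \cite{Groger} gives
$\|\nabla u_\sigma(H)\|_{L^r(\Omega)}\le C|H|_*$ for some $r>2$, uniformly on
$\A$. By \eqref{eq:far} and H\"older's inequality,
\eqref{eq:polynomial-data} thus holds for $\sigma'$ with $\tau^\theta$ in place
of $\tau$.

(3) \emph{Passage to local solutions.}
For $\sigma_D$-solutions $v,v'\in H^1(O)$, define $s_v\in H^1_0(\Omega)$ and
$b(v,v')$ by
\[
\diver(\sigma'\nabla s_v)=-\diver(q'\nabla v),\qquad
b(v,v')=\int_Kq'\,\nabla(v+s_v)\cdot\nabla v' .
\]
Then $v+s_v$ is a $\sigma'$-solution, and
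$|b(v,v')|\le C\|\nabla v\|_{L^2(K)}\|\nabla v'\|_{L^2(K)}$. For harmonic
polynomials we have $b(u[H],u[H'])=B_{\sigma'}(H,H')$. Suppose that $v$ and
$v'$ have norm at most $1$ in $H^1(O)$. Write $v=u[H]$ and $v'=u[H']$ as in
\eqref{eq:incident}, and approximate $H$ and $H'$ by \eqref{eq:walsh}. Then
$\|\nabla(v-u[H_d])\|_{L^2(K)}\le Ce^{-cd}$, and likewise for $v'$. Part (2)
gives $|b(v,v')|\le C^d\tau^\theta+Ce^{-cd}$. Hence, in general,
\begin{equation}
|b(v,v')|\le C\tau^\theta\|v\|_{H^1(O)}\|v'\|_{H^1(O)} .
\label{eq:local-data}
\end{equation}

Let $L$ be a functional of norm $1$ on $H^1(\Omega\setminus\overline O)$. Define
$v'\in H_0^1(\Omega)$ by $\int_\Omega\sigma_D\nabla v'\cdot\nabla g=L(g)$ for
$g\in H_0^1(\Omega)$. Then $v'$ is a $\sigma_D$-solution in $O$ with
$\|v'\|_{H^1}\le C$, and the equation for $s_v$ gives $L(s_v)=-b(v,v')$. By
\eqref{eq:local-data},
\begin{equation}
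\|s_v\|_{H^1(\Omega\setminus\overline O)}\le C\tau^\theta\|v\|_{H^1(O)} .
\label{eq:scattered}
\end{equation}

(4) \emph{Conclusion.}
Lemma~\ref{lem:analytic-certificate} provides a certificate on each component
of $G$. For each of its four solutions $v$, take the $\sigma'$-solution
$v+s_v$. We apply Theorem~\ref{thm:local} to $\sigma'$ on that component, using
the corresponding part of $\overline O$ as the compact set. Its smallness
condition holds for small $\tau$, by \eqref{eq:scattered} and
Lemma~\ref{lem:localization}(2). We obtain $\|q'\|_{L^1}\le C\tau^{\theta/4}$,
and \eqref{eq:far} gives \eqref{eq:main}. Letting $M\to\infty$ proves
\eqref{eq:holder}.
\end{proof}

\subsection{Exact recovery from five measurements}

The term $e^{-M}$ in \eqref{eq:main} comes from approximating a certificate
that exists only near $D$. It disappears if the certificate covers the whole
body. The next result says that a small change of $D$ achieves this.

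\begin{proposition}
\label{prop:global-certificate}
Let $\Omega$ be the unit disc, let $D_0$ be an inclusion with smooth boundary,
and let $m\ge2$. Arbitrarily close to $D_0$ in $C^m$, there is an inclusion $D$
of class $C^{m,\gamma}$ that has a certificate on a disc
$G\supset\overline\Omega$. On $\partial\Omega$, this certificate satisfies
$w^0=(x_1,x_2)$ and $u_1^0=x_1x_2$, and $u_2^0$ is a trigonometric polynomial.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:certificate}.
\end{proof}

\begin{theorem}
\label{thm:five}
Let $\Omega$ be the unit disc and let $m\ge2$. Every smooth inclusion is a
$C^m$ limit of inclusions $D$ with the following property. There are
trigonometric polynomials $f_4,f_5$ and a constant $C$, depending on $D$ and
$k$, such that, with $f_1=x_1$, $f_2=x_2$, and $f_3=x_1x_2$,
\begin{equation}
\|\sigma-\sigma_D\|_{L^1(\Omega)}\le C\Bigl(\sum_{i=1}^5
\|\Lambda_\sigma f_i-\Lambda_{\sigma_D}f_i\|_{H^{-1/2}(\partial\Omega)}
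\Bigr)^{1/4}\qquad\text{for all }\sigma\in\A .
\label{eq:five}
\end{equation}
In particular, these five measurements determine $\sigma_D$ in $\A$.
\end{theorem}

\begin{proof}
Take $D$ and $G$ from Proposition~\ref{prop:global-certificate}, and let $f_4$
be the trace of $u_2^0$. Let $\eta$ be given by Theorem~\ref{thm:local} with
$K=\overline\Omega$. Let $f_5$ be the trace of the polynomial in
Lemma~\ref{lem:localization}(2) for the tolerance $\eta/2$. We may assume that
the sum in \eqref{eq:five} is small, and then $\|q\|_{L^1}\le\eta/2$.

Extend $\sigma$ by $1$ to $G$. For $i\le4$, let $v^0$ be the solution in the
certificate that has trace $f_i$. Let $\tilde v$ equal $u_\sigma(f_i)$ in
$\Omega$ and $v^0$ in $G\setminus\Omega$. Then
\[
\int_G\sigma\nabla\tilde v\cdot\nabla g
=\langle(\Lambda_\sigma-\Lambda_{\sigma_D})f_i,g\rangle,\qquad g\in H_0^1(G).
\]
The $\sigma$-solution $v\in\tilde v+H_0^1(G)$ therefore satisfies
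\[
\|v-v^0\|_{H^1(G\setminus K)}\le\|v-\tilde v\|_{H^1(G)}
\le C\|(\Lambda_\sigma-\Lambda_{\sigma_D})f_i\|_{H^{-1/2}} .
\]
Theorem~\ref{thm:local} now gives \eqref{eq:five}.
\end{proof}

\subsection{The role of the assumptions}

The true values must be the endpoints of the box. If $k$ were interior to it,
we could replace $k$ on a square in $D$ by a fine checkerboard with values $tk$
and $k/t$. Its effective conductivity is $k$, so the data converge while the
$L^1$ error does not tend to zero; compare \cite{AC}. The $L^1$ norm cannot be
replaced by the uniform norm, as one sees by changing $\sigma_D$ on a small
disc. Finally, Mandache's counting argument \cite{DR,Mandache} shows that
smoothness of $\partial D$ is not enough.

\begin{proposition}
\label{prop:smooth}
Let $\Omega$ be the unit disc. For $r\in C^\infty(S^1)$ with $1/4<r<1/2$, let
$D_r=\{se^{it}:0\le s<r(t)\}$. For a residual set of such $r$, there are no
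$C,\theta>0$ for which \eqref{eq:holder} holds with $D=D_r$ and all
$\sigma\in\A$.
\end{proposition}

\begin{proof}
Let $S_j$ be the set of $r$ for which \eqref{eq:holder} holds on $\A$ with
$C=j$ and $\theta=1/j$. It is closed, because $\sigma_{D_r}$ and its
Dirichlet-to-Neumann map depend continuously on $r$. Since these maps are
uniformly bounded on $\A$, it suffices to show that each $S_j$ has empty
interior.

Suppose that $r$ is an interior point. Then, for some $m$, the set $S_j$
contains all smooth functions close to $r$ in $C^m$. Add to $r$ any subfamily
of $d$ disjoint bumps of width $1/d$ and height $cd^{-m}$. This gives $2^d$
elements of $S_j$ whose conductivities are at mutual $L^1$ distance at least
$cd^{-m-1}$. By \eqref{eq:incident}, the Fourier matrix of
$\Lambda_{\sigma_D}-\Lambda_1$ has entries bounded by $C(2/3)^{|a|+|b|}$,
$a,b\in\mathbb Z$, whenever $D\subset\{|z|<1/2\}$. Truncating the matrix and
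rounding its entries, we cover all these operators by $\exp(C|\log t|^3)$ sets
of diameter $t$. Take $t=\exp(-d^{1/4})$. For large $d$, two of the $2^d$
operators lie in the same set. Hence $cd^{-m-1}\le j\exp(-d^{1/4}/j)$, which is
false for large $d$.
\end{proof}

\section{Error estimates for the neural stream function method}
\label{sec:neural}

In this section, we apply the preceding results to the method of \cite{Li}. Let
$\Omega$ have a $C^{1,1}$ boundary or be a convex curvilinear polygon. The
trial conductivity $\sigma^\vartheta$ is clipped to $[c_1,c_2]$ and equals $1$
on $\partial\Omega$. The trial potentials $u_i$ have traces $f_i$, and $\psi_i$
are the trial stream functions. We only need to know that the continuous loss
of \cite{Li} satisfies, for a fixed $\lambda_q>0$,
\[
\mathcal L^\delta\ge\frac1M\sum_{i=1}^M\Bigl(
\|\nabla^\perp\psi_i-\sigma^\vartheta\nabla u_i\|^2_{L^2(\Omega)}
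+\lambda_q\|\partial_\tau\psi_i-g_i^\delta\|^2_{L^2(\partial\Omega)}\Bigr).
\]
Here $\partial_\tau$ is the tangential derivative, and the measured currents
obey
$M^{-1}\sum_i\|g_i^\delta-\Lambda_{\sigma_D}f_i\|^2_{L^2(\partial\Omega)}
\le\delta^2$.

\begin{corollary}
\label{cor:neural}
Let $D$ have analytic boundary, and use the first $M$ voltages of
\textup{(F)}. Then every trial tuple satisfies
\[
\|\sigma^\vartheta-\sigma_D\|_{L^1(\Omega)}
\le C\Bigl(\sqrt{M(\mathcal L^\delta+\delta^2)}+e^{-M}\Bigr)^\theta .
\]
For the inclusions and the five voltages of Theorem~\ref{thm:five}, it
satisfies
\[
\|\sigma^\vartheta-\sigma_D\|_{L^1(\Omega)}
\le C(\mathcal L^\delta+\delta^2)^{1/8}.
\]
The constants do not depend on $M$, $\delta$, the architectures, or the
weights.
\end{corollary}

\begin{proof}
Write $\sigma=\sigma^\vartheta\in\A$. For $f\in H^{1/2}(\partial\Omega)$,
\[
\langle\Lambda_\sigma f_i-\partial_\tau\psi_i,f\rangle
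=\int_\Omega(\sigma\nabla u_i-\nabla^\perp\psi_i)\cdot\nabla u_\sigma(f).
\]
As in \cite[Theorem~4.2]{Li}, the triangle inequality gives
$\sum_i\|(\Lambda_\sigma-\Lambda_{\sigma_D})f_i\|^2_{H^{-1/2}}
\le CM(\mathcal L^\delta+\delta^2)$. Now apply Theorems~\ref{thm:analytic}
and~\ref{thm:five}.
\end{proof}

Small losses are attainable, although $\sigma_D$ is discontinuous. The currents
of its mollifications converge in $L^2(\partial\Omega)$, and
\cite[Proposition~4.8]{Li} applies to each mollification. So for $\delta>0$
there are networks with $\mathcal L^\delta\le C\delta^2$. With
$M=\lceil\log(1/\delta)\rceil$, every such network recovers an analytic
inclusion with an error bounded by a positive power of $\delta$. We make no
claim that a particular training algorithm finds these networks.

\section{Concluding remarks}
\label{sec:conclusion}

For a planar body made of two known materials, the constraint that the
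conductivity lie between their values already acts as a strong regularization.
At an analytic inclusion with connected complement, it gives H\"older stability
and exponential convergence in the number of measurements, with full or partial
data. For a dense set of inclusions in the disc, it gives exact recovery from
five measurements.

Several questions remain. Our constants come from a compactness argument, and
we do not claim that the exponent $1/4$ is optimal. We do not treat inclusions
with holes, or bounds $c_1,c_2$ that vary in space. In three dimensions a
different idea is needed, since the proof relies on the planar identity
$\det D^2\Phi=\sigma^2$.

\appendix

\section{Construction of certificates on the disc}
\label{app:certificate}

Here we prove Proposition~\ref{prop:global-certificate}. Throughout, $\Omega$ is
the unit disc. After a small perturbation we may assume that $\partial D_0$ is
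analytic. For an inclusion $D$, let $w=(u[x_1],u[x_2])$ and $u_1=u[x_1x_2]$. We
drop the superscript $0$.

\subsection{Harmonic coordinates}

By \cite{AN}, a pair of solutions that maps $\partial\Omega$ homeomorphically
onto a convex curve is a homeomorphism of $\overline\Omega$. This applies to
$w$.

\begin{lemma}
\label{lem:jacobian}
For $D=D_0$, we have $\det Dw\ge c>0$ in $\Omega$.
\end{lemma}

\begin{proof}
We follow the proof of the Rad\'o--Kneser--Choquet theorem. Since $w$ preserves
orientation, it suffices to show that, for each unit vector $e$, no one-sided
gradient of $v=e\cdot w$ vanishes. On $\partial\Omega$, the tangential
derivative of $v$ vanishes only at the two extreme points, and there Hopf's
lemma applies.

Suppose that a gradient vanishes at $x_0\in\Omega$. If $x_0\in\partial D_0$, we
flatten the interface conformally and use \eqref{eq:reflection}. The leading
term of $v-v(x_0)$ is then $\re(az^j)$ on one side and $\re(a'z^j)$ on the
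other, where $j\ge2$, $a\ne0$, and
$a'=\frac{1+k}2a+\frac{1-k}2\bar a\ne0$. Off the interface the same holds with
$a'=a$. In either case, $v-v(x_0)$ has alternating signs on four short rays
from $x_0$. By the maximum principle and the form of the boundary data, both
$\{v>v(x_0)\}$ and $\{v<v(x_0)\}$ are connected in $\overline\Omega$. This
contradicts the Jordan curve theorem.
\end{proof}

By continuous dependence, the bound persists for inclusions close to $D_0$ in
$C^{2,\gamma}$. For these, $w$ is a system of harmonic coordinates.

\subsection{A positive particular solution}

\begin{lemma}
\label{lem:particular}
Let $D$ be close to $D_0$, and let $v$ be harmonic in an open subset of
$\Omega\setminus\overline D$. There is a function $Q(v)$, given pointwise by a
quadratic form in $\nabla v$ whose coefficients depend analytically on $Dw$,
such that
\[
\Delta Q(v)=\kappa(v),\qquad Q(v)\ge c|\nabla v|^2 .
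\]
The constant $c>0$ is uniform in $D$.
\end{lemma}

\begin{proof}
Regard $w$ and the coefficient $\alpha$ in \eqref{eq:alpha} as complex numbers.
Then $2\partial v=\bar\alpha\,\partial w+\alpha\,\partial\bar w$. The functions
\[
\nu=\frac{\partial\bar w}{\partial w},\qquad
\beta=\frac{2\partial v}{\partial w}=\bar\alpha+\nu\alpha
\]
are holomorphic, and $\sup|\nu|<1$ by the Jacobian bound. Set
$Q(v)=\frac12\re(\alpha\beta)$, so that $Q(v)\ge\frac12(1-|\nu|)|\alpha|^2$.
From $\bar\partial\beta=0$ we get
$\nu\bar\partial\alpha=-\bar\partial\bar\alpha$, and hence
\[
\bar\partial(\alpha\beta)=\bar\alpha\,\bar\partial\alpha
-\alpha\,\bar\partial\bar\alpha,\qquad
\re\partial\bar\partial(\alpha\beta)
=|\bar\partial\alpha|^2-|\partial\alpha|^2=-\det D\alpha .
\]
Thus $\Delta Q(v)=-2\det D\alpha=\kappa(v)$.
\end{proof}

\subsection{The free boundary equation}

Let $p_1\in H_0^1(\Omega)$ solve $\diver(\sigma_D\nabla p_1)=\kappa(u_1)$. We
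first consider $D=D_0$. By \eqref{eq:reflection}, the right side is analytic up
to $\partial D_0$ from each side. The two combinations \eqref{eq:decouple} of
$p_1$ solve Dirichlet and Neumann problems with analytic data, so the trace of
$p_1$ on $\partial D_0$ is analytic. The harmonic function in $D_0$ with trace
$-p_1$ thus extends across $\partial D_0$. By \eqref{eq:reflection} and
\eqref{eq:incident}, there is a function $J_0$, harmonic near $\overline{D_0}$,
such that
\[
p_0:=p_1+u[J_0]=0\qquad\text{on }\partial D_0 .
\]
The function $u_1$ is not affine in $w$ on $\partial\Omega$. By unique
continuation, $\kappa(u_1)$ does not vanish identically on any component of
$D_0$. The maximum principle and Hopf's lemma give
\[
p_0<0\ \text{in }D_0,\qquad
\lambda:=\sigma_{D_0}\partial_np_0>0\ \text{on }\partial D_0 .
\]
Choose thin neighborhoods $O\Subset O'\Subset O''\Subset\Omega$ of
$\overline{D_0}$, each a union of smooth Jordan domains with disjoint closures.
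We require that $J_0$ be harmonic near $\overline{O''}$ and that $p_0>0$ in
$O''\setminus\overline{D_0}$. Fix $\chi\in C_c^\infty(O)$ with $0\le\chi\le1$
and $\chi=1$ near $\overline{D_0}$.

For $h\in C^{m,\gamma}(\partial D_0)$, let $\xi_h\in C^{m,\gamma}$ be a vector
field equal to $hn$ on $\partial D_0$. We take it to be bounded and linear in
$h$, with support in a fixed compact subset of the interior of $\{\chi=1\}$.
For small $h$, set $D=(\id+\xi_h)(D_0)$. Let $H\in H^1(O)$ and $J\in H^1(O'')$
be harmonic. With all solutions now taken for this $D$, let $u_2=u[H]$, and
define $p_2\in H_0^1(\Omega)$ by
\[
\diver(\sigma_D\nabla p_2)=\kappa(u_2)-\Delta\bigl((1-\chi)Q(u_2)\bigr).
\]
By Lemma~\ref{lem:particular}, the right side vanishes outside the support of
$\chi$, and we extend it by zero. Set
\begin{equation}
\hat p=p_1+p_2+u[J],\qquad p=\hat p+(1-\chi)Q(u_2).
\label{eq:p}
\end{equation}
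If $H$ and $J$ are harmonic polynomials, then $p$ solves
\eqref{eq:certificate} in all of $\Omega$.

We pull everything back by $\id+\xi_h$. The resulting transmission problems
have the fixed interface $\partial D_0$, and their coefficients depend smoothly
on $h$ in the piecewise $C^{m-1,\gamma}$ norm. The relation \eqref{eq:alpha}
and the density $\kappa=-2\det D\alpha$ keep their form. By the Schauder
estimates, $\hat p\circ(\id+\xi_h)$ depends smoothly on $(h,H,J)$ in the
piecewise $C^{m,\gamma}$ norm on $\overline{O'}$. Let
\[
\mathcal N(h,H,J)\in C^{m,\gamma}(\partial D_0)
\]
be its trace. Then $\mathcal N(0,0,J_0)=0$, and we want to solve
$\mathcal N=0$ with polynomials $H$ and $J$.

\begin{lemma}
\label{lem:fredholm}
We have $\partial_h\mathcal N(0,0,J_0)\,h=\frac{2\lambda}{1+k}\,h+\mathcal Kh$,
where $\mathcal K$ is bounded from $C^{m,\gamma}(\partial D_0)$ to
$C^{m+1,\gamma}(\partial D_0)$.
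\end{lemma}

\begin{proof}
Write $\sigma=\sigma_{D_0}$ and $\xi=\xi_h$. A dot denotes the derivative of a
pulled back quantity in the direction $h$. All regularity statements are
piecewise near $\partial D_0$, with norms bounded by $C\|h\|_{C^{m,\gamma}}$.
Since $H=0$, we have $p=\hat p=p_1+u[J_0]$.

We first gain one derivative for $\dot\kappa$, where $\kappa=\kappa(u_1)$. Let
$\psi$ be the stream function of $u_1$, and let $\psi_a$ be those of $w_a$. The
identities $\nabla u_1=\alpha_a\nabla w_a$ and $\nabla\psi=\alpha_a\nabla\psi_a$,
summed over $a$, hold after every pullback. Set
\[
Z=\dot u_1-\alpha_a\dot w_a,\qquad \tilde Z=\dot\psi-\alpha_a\dot\psi_a .
\]
Both functions are continuous across $\partial D_0$. Differentiating the two
identities, we obtain
\[
\nabla Z=\dot\alpha_a\nabla w_a-\dot w_a\nabla\alpha_a,\qquad
\nabla\tilde Z=\dot\alpha_a\nabla\psi_a-\dot\psi_a\nabla\alpha_a .
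\]
The stream relation $\nabla^\perp\psi_a=\sigma\nabla w_a$ eliminates
$\dot\alpha$ and gives
\[
\diver(\sigma\nabla Z)
=\diver\bigl(\dot\psi_a\nabla^\perp\alpha_a-\sigma\dot w_a\nabla\alpha_a\bigr).
\]
The field on the right is $C^{m,\gamma}$, since $\alpha$ is piecewise smooth.
Hence $Z\in C^{m+1,\gamma}$. The formula for $\nabla Z$ then shows that
$\dot\alpha\in C^{m,\gamma}$, so $\dot\kappa\in C^{m-1,\gamma}$.

The linearized equation for $p$ is
\[
\diver(\sigma\nabla\dot p+\sigma S\nabla p_0)=\dot\kappa,\qquad
S=(\diver\xi)I-D\xi-D\xi^T .
\]
Let $p'=\dot p-\xi\cdot\nabla p_0$ on each side of $\partial D_0$. We have
$\diver(S\nabla p_0)+\Delta(\xi\cdot\nabla p_0)=\diver(\xi\Delta p_0)$, and so
\[
\sigma\Delta p'=\dot\kappa-\diver(\kappa\xi)\in C^{m-1,\gamma}.
\]
Let brackets denote jumps across $\partial D_0$. On this curve,
$\sigma\nabla p_0=\lambda n$ has no jump. Therefore
$[\sigma\partial_n\dot p]=0$, and
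\[
[\sigma\partial_np']=-\xi\cdot[\sigma\partial_n\nabla p_0]\in C^{m,\gamma}.
\]
Outside $D_0$, the function $p'(x)+kp'(x^*)$ thus has its Laplacian in
$C^{m-1,\gamma}$ and its Neumann data in $C^{m,\gamma}$. It belongs to
$C^{m+1,\gamma}$. Its trace is $(1+k)\dot p-2\lambda h$, which proves the
lemma.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:global-certificate}}

By Lemma~\ref{lem:fredholm}, the operator $\partial_h\mathcal N(0,0,J_0)$ is
Fredholm, and its range together with $C^{m+1,\gamma}$ spans $C^{m,\gamma}$.
Each $C^{m+1,\gamma}$ function is a $C^{m,\gamma}$ limit of analytic functions.
Each analytic function on $\partial D_0$ is the trace of some $u[J]$, as in the
construction of $J_0$, and by \eqref{eq:walsh} we may approximate $J$ by
harmonic polynomials. Since the range is closed and has finite codimension,
there is a finite dimensional space $\Pi$ of harmonic polynomials such that the
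derivative of
\[
(h,\pi)\mapsto\mathcal N(h,0,J_0+\pi),\qquad\pi\in\Pi,
\]
at the origin is onto. Its kernel is finite dimensional. By the implicit
function theorem, for each $(H,J)$ in a neighborhood $\mathcal U$ of $(0,J_0)$
there is $(h,\pi)$ with
\[
\mathcal N(h,H,J+\pi)=0,
\]
and $(h,\pi)\to0$ as $(H,J)\to(0,J_0)$. The corresponding function
$\hat p\circ(\id+\xi_h)$ vanishes on $\partial D_0$ and is piecewise $C^1$
close to $p_0$ on $\overline{O'}$. We shrink $\mathcal U$ so that $D$ is as
close to $D_0$ as required and $\hat p$ satisfies \eqref{eq:signs} on $O'$.

It remains to obtain the correct sign outside $O'$. Fix a harmonic polynomial
$J$ such that $(0,J)$ is interior to $\mathcal U$. By \eqref{eq:hilbert}, choose
$g$ with $|g|<1$ on $\overline O$ and $|g|>1$ outside $O'$, and let
$H=\im\int_0^zg^d$. Only $\nabla H$ enters \eqref{eq:p}, so we may subtract a
constant from $H$ on each component of $O$. With this convention,
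$(H,J)\in\mathcal U$ for large $d$. Let $D$ and $p$ correspond to
$(h,H,J+\pi)$.

The term $(1-\chi)Q(u_2)$ is nonnegative and vanishes near $\overline D$. Hence
$p$ satisfies \eqref{eq:signs} on $O'$. On $\overline\Omega\setminus O'$, the
function $\hat p$ is bounded uniformly in $d$, because $J$ is fixed. The
difference $u_2-H$ is harmonic outside $\overline D$, vanishes on
$\partial\Omega$, and tends to zero in $H^1$. By Lemma~\ref{lem:particular},
\[
Q(u_2)\ge c\bigl(|g|^d-o(1)\bigr)^2\to\infty
\qquad\text{uniformly on }\overline\Omega\setminus O' .
\]
For large $d$ we conclude that $p>0$ on $\overline\Omega\setminus\overline D$.

Finally, $w$, $u_1$, and $u_2$ are harmonic near $\partial\Omega$ and have
analytic boundary values, so they extend across the circle. The same then holds
for $p-Q(u_1)-Q(u_2)$. On a slightly larger disc $G$, the map $w$ is still
bi-Lipschitz, and \eqref{eq:certificate} and \eqref{eq:signs} still hold. This
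is the required certificate. \qed

\end{document}
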